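# A short convergence proof for restrictively preconditioned conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Wang proved a convergence theorem for the restrictively preconditioned conjugate gradient (RPCG) method for symmetric positive definite block two-by-two systems. It assumes that the diagonal blocks are approximated from above with relative error at most $\nu<1$, and that the strengthened Cauchy–Buniakowskii–Schwarz constant $\gamma$ lies below a threshold $\Gamma(\nu)$. We deduce the whole theorem, with the same hypotheses and constants, from the expansions of two quadratic forms. No Schur complement argument or perturbation bound for inverses is needed. Under the same hypotheses, the proof also yields their block Jacobi and block symmetric Gauss–Seidel estimates. A separate argument removes the threshold and finds the best constant in the underlying matrix inequality for all $0<\nu<1$ and $0\le\gamma<1$.

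*MSC:* 65F10; 65F50

*Keywords:* Block two-by-two matrix; Restrictive preconditioner; Conjugate gradient method; Spectral equivalence

## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ or the induced matrix norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We are concerned with the linear system

$$
Ax=b,\qquad A=\begin{bmatrix}B&E\\E^T&C\end{bmatrix},\qquad B\in\mathbb R^{m\times m},\quad C\in\mathbb R^{\ell\times\ell},\tag{1.1}
$$

where $A$ is symmetric positive definite (SPD) of order $n=m+\ell$. We write $x^*=A^{-1}b$ and $\|x\|_A=(x^TAx)^{1/2}$.

The RPCG method is due to Bai and Li [5]. For (1.1), it starts from a factorization $A=PHP^T$ and uses the preconditioner $M=PWP^T$, where $W$ is an SPD approximation of $H$. Bai and Wang [6] chose $P$ so that no exact solve with $B$ or $C$ is required. Their main result [6, Theorem 2.1] bounds the convergence rate by comparing $H$ with an intermediate matrix $\overline W$. Related constructions treat general nonsingular block matrices [4] and the normal residual equation [8]. The analysis of block preconditioners through quadratic forms and the strengthened Cauchy–Buniakowskii–Schwarz (CBS) inequality is classical; see [1–3].

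The only earlier proof of this theorem that we know is the one in [6]. It establishes positive definiteness by two Schur complement comparisons. It then bounds $\|\overline W^{-1}\|$ by perturbing the block diagonal of $\overline W$, which calls for a bound on another inverse and an auxiliary smallness condition.

In this paper we show that all of these steps can be omitted. We keep from [6] the formula for $\overline W-H$, its sign and norm bound, and the final passage from $\overline W$ to $W$. The simplification rests on two observations. The sign of $\overline W-H$ already gives both definiteness assertions, and the required lower bound for $\overline W$ can be read directly from its quadratic form. Beyond elementary linear algebra, we quote only the textbook error bound for conjugate gradients, which is also the last step in [6].

Section 2 contains the method and the complete proof of the theorem. The later sections are supplements: Section 3 treats two particular preconditioners, Section 4 determines the best constant, and Section 5 contains closing remarks.

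## 2. The practical RPCG method and its convergence

We first recall the construction of [6]. Given nonsingular $L_B\in\mathbb R^{m\times m}$ and $L_C\in\mathbb R^{\ell\times\ell}$, put

$$
J_B=L_B^{-1}BL_B^{-T},\qquad J_C=L_C^{-1}CL_C^{-T},\qquad \overline E=L_B^{-1}EL_C^{-T},
$$

and abbreviate $D=I-J_B$ and $F=I-J_C$. Block multiplication gives $A=PHP^T$, where

$$
P=\begin{bmatrix}L_B&O\\E^TL_B^{-T}&L_C\end{bmatrix},\qquad
H=\begin{bmatrix}J_B&D\overline E\\ \overline E^TD&J_C-\overline E^T\overline E-\overline E^TD\overline E\end{bmatrix}.\tag{2.1}
$$

Being congruent to $A$, the matrix $H$ is SPD. Define

$$
\overline W=\begin{bmatrix}I&D\overline E\\ \overline E^TD&\overline S\end{bmatrix},\qquad \overline S=I-\overline E^T\overline E.\tag{2.2}
$$

The restrictive preconditioner is $M=PWP^T$, where $W$ is any SPD matrix, in practice an approximation of $\overline W$.

**Method 2.1** (The RPCG method for (1.1), [6, Method 2.1]).

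Given $x_0$, set $r_0=b-Ax_0$ and $p_0=z_0=M^{-1}r_0$. For $k=0,1,\dots$, as long as $r_k\ne0$, compute

$$
\begin{aligned}
&\alpha_k=\frac{z_k^Tr_k}{p_k^TAp_k},\qquad x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k,\\
&z_{k+1}=M^{-1}r_{k+1},\qquad p_{k+1}=z_{k+1}+\frac{z_{k+1}^Tr_{k+1}}{z_k^Tr_k}\,p_k.
\end{aligned}
$$

Here $M^{-1}$ is applied by successive solves with $P$, $W$ and $P^T$, which [6] writes out blockwise.

This is the ordinary preconditioned conjugate gradient iteration, so the classical error bound applies (see [7, Chapter 3], used for $M^{-1/2}AM^{-1/2}$). It states that if $a_1M\preceq A\preceq a_2M$ with $a_1>0$ and $a_2/a_1\le\chi$, then

$$
\|x_k-x^*\|_A\le2\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^k\|x_0-x^*\|_A.\tag{2.3}
$$

Let $\gamma\in[0,1)$ be a constant for which the CBS inequality holds:

$$
|y^TEz|\le\gamma\,(y^TBy)^{1/2}(z^TCz)^{1/2},\qquad y\in\mathbb R^m,\ z\in\mathbb R^\ell.\tag{2.4}
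$$

Such a constant exists because the definiteness of $A$ gives $|y^TEz|<1$ on the compact set $y^TBy=z^TCz=1$. Finally, let $\kappa(X)=\|X\|\,\|X^{-1}\|$.

**Theorem 2.1** (Bai and Wang [6, Theorem 2.1]). *Let $A$ and $W$ be SPD, and suppose that $J_B\preceq I$ and $J_C\preceq I$.*

(i) *The matrices $\overline S$ and $\overline W$ are SPD.*

(ii) *Suppose also that $J_B\succeq(1-\nu_B)I$ and $J_C\succeq(1-\nu_C)I$ with $\nu_B,\nu_C\in(0,1)$, and that $\nu=\max\{\nu_B,\nu_C\}$ satisfies*

$$
\gamma<\Gamma(\nu):=\frac{\sqrt{1-\nu}\,\bigl(\sqrt{4-3\nu^2}-\nu\bigr)}{2(1+\nu)}.
$$

*Then the iterates of Method 2.1 obey (2.3) with $\chi=\sigma(\nu,\gamma)\,\kappa(W^{-1}\overline W)$, where*

$$
\sigma(\nu,\gamma)=\frac{1-\nu-\gamma\nu\sqrt{1-\nu}-\gamma^2}{(1-\nu)^2-\gamma\nu\sqrt{1-\nu}-(1+\nu)\gamma^2}.
$$

**Proof.** Let $x=(y^T,z^T)^T$ be a unit vector and put $w=\overline Ez$. By (2.1) and (2.2),

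$$
x^T(\overline W-H)x=y^TDy+z^TFz+w^TDw,\tag{2.5}
$$

$$
x^T\overline Wx=1+2y^TDw-\|w\|^2.\tag{2.6}
$$

(i) Since $D,F\succeq O$, (2.5) gives $\overline W\succeq H$. Hence $\overline W$ is SPD, and so is its principal submatrix $\overline S$.

(ii) Put $t=\gamma/\sqrt{1-\nu}$. Applying (2.4) to $L_B^{-T}w$ and $L_C^{-T}z$ and using $J_B,J_C\preceq I$, we get $\|w\|^2\le\gamma\|w\|\|z\|$. Thus $\|w\|\le t\|z\|$. As $\|D\|,\|F\|\le\nu$ and $2\|y\|\|z\|\le1$, the two identities give

$$
x^T(\overline W-H)x\le\eta:=\nu(1+t^2),\qquad x^T\overline Wx\ge c:=1-\nu t-t^2.\tag{2.7}
$$

The numerator and denominator of $\sigma=\sigma(\nu,\gamma)$ are $(1-\nu)c$ and $(1-\nu)(c-\eta)$. Moreover, $c-\eta=1-\nu-\nu t-(1+\nu)t^2$, and $\gamma<\Gamma(\nu)$ says exactly that $t$ lies below the positive root of this quadratic. So $c>\eta>0$, and (2.7) yields $\overline W-H\preceq(\eta/c)\overline W$. Therefore

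$$
\sigma^{-1}\overline W\preceq H\preceq\overline W.\tag{2.8}
$$

Let $0<\lambda_-\le\lambda_+$ be the extreme eigenvalues of $W^{-1}\overline W$, so that $\lambda_-W\preceq\overline W\preceq\lambda_+W$. By (2.8) and congruence with $P$,

$$
\sigma^{-1}\lambda_-M\preceq A\preceq\lambda_+M.
$$

Since $\lambda_+/\lambda_-\le\kappa(W^{-1}\overline W)$, the assertion follows from (2.3). $\square$

The last step shows that the theorem also holds when $\kappa(W^{-1}\overline W)$ is read as the eigenvalue ratio $\lambda_+/\lambda_-$.

## 3. Two particular restrictive preconditioners

In this section we keep all the hypotheses of Theorem 2.1(ii) and the notation of its proof. By (2.7), $H\succeq(c-\eta)I$. Hence, if

$$
H\preceq W\preceq\overline W+\varepsilon I\tag{3.1}
$$

for some $\varepsilon\ge0$, then

$$
H\preceq W\preceq H+(\eta+\varepsilon)I\preceq\frac{c+\varepsilon}{c-\eta}\,H.
$$

Thus $W$ is SPD and (2.3) holds with $\chi=(c+\varepsilon)/(c-\eta)$.

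### 3.1. The block Jacobi preconditioner

Here $W=\operatorname{diag}(I,\overline S)$. In our notation, the constant in [6, Theorem 3.1] is $(c+2\nu t)/(c-\eta)$, so the following statement implies that result.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1(ii), Method 2.1 with this $W$ obeys (2.3) with $\chi=(c+\nu t)/(c-\eta)$.*

**Proof.** For a unit vector $x$ we have $x^T(W-\overline W)x=-2y^TDw\le\nu t$. Adding this identity to (2.5) gives

$$
x^T(W-H)x=(y-w)^TD(y-w)+z^TFz\ge0.
$$

So (3.1) holds with $\varepsilon=\nu t$. $\square$

### 3.2. The block symmetric Gauss–Seidel preconditioner

Here, as in [6],

$$
W=\begin{bmatrix}I&D\overline E\\O&\overline S\end{bmatrix}
\begin{bmatrix}I&O\\O&\overline S\end{bmatrix}^{-1}
\begin{bmatrix}I&O\\\overline E^TD&\overline S\end{bmatrix}
=\overline W+\operatorname{diag}\bigl(D\overline E\,\overline S^{-1}\overline E^TD,\;O\bigr).
$$

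The next statement is [6, Theorem 3.2] in our notation.

**Theorem 3.2.** *Under the hypotheses of Theorem 2.1(ii), Method 2.1 with this $W$ obeys (2.3) with*

$$
\chi=\frac{c+\nu^2t^2/(1-t^2)}{c-\eta}.
$$

**Proof.** We have $\|\overline E\|\le t$ and $\overline S\succeq(1-t^2)I$, where $1-t^2\ge c>0$. Hence $W-\overline W$ is positive semidefinite with norm at most $\varepsilon=\nu^2t^2/(1-t^2)$. Together with $H\preceq\overline W$, this gives (3.1). $\square$

## 4. The best constant

The constant $\sigma(\nu,\gamma)$ tends to infinity as $\gamma$ increases to $\Gamma(\nu)$. A somewhat longer argument shows that the threshold is unnecessary. For $0<\nu<1$ and $0\le\gamma<1$, put

$$
\mu=\frac{\nu}{1-\nu},\qquad
\lambda_*=\frac{1-\gamma^2\nu(1-\nu)+\gamma\sqrt{\nu^2+\gamma^2(1-\nu)^2(1+\nu^2)}}{1-\gamma^2},\qquad
\sigma_*=1+\mu\lambda_*.
$$

**Theorem 4.1.** *Let $A$ and $W$ be SPD, let (2.4) hold with $\gamma\in[0,1)$, and let the eigenvalues of $J_B$ and $J_C$ lie in $[1-\nu,1]$, where $\nu\in(0,1)$. Then*

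$$
\sigma_*^{-1}\overline W\preceq H\preceq\overline W,\tag{4.1}
$$

*and Method 2.1 obeys (2.3) with $\chi=\sigma_*\,\kappa(W^{-1}\overline W)$. For each such pair $(\nu,\gamma)$, there is an example of order three in which the extreme eigenvalues of $H^{-1}\overline W$ are $1$ and $\sigma_*$.*

**Proof.** For any $x=(y^T,z^T)^T$, set

$$
w=\overline Ez,\qquad g=J_B^{-1/2}w,\qquad \xi=J_B^{1/2}y+Dg,\qquad s=\|\xi\|,\qquad q=(z^TJ_Cz)^{1/2}.
$$

Applying (2.4) to $L_B^{-T}J_B^{-1}w$ and $L_C^{-T}z$ gives $\|g\|\le\gamma q$. The matrices $D$ and $J_B$ commute, and $(I-D^2)J_B^{-1}=I+D$. Completing the square in (2.1) therefore gives

$$
x^THx=s^2+q^2-\|g\|^2\ge s^2+(1-\gamma^2)q^2.\tag{4.2}
$$

Identity (2.5) is homogeneous, so it holds for every $x$. Substituting $y=J_B^{-1/2}(\xi-Dg)$ and $w=J_B^{1/2}g$ into it, we find

$$
x^T(\overline W-H)x=\xi^Tf_1(D)\xi-2\xi^Tf_2(D)g+g^Tf_3(D)g+z^TFz,
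$$

where

$$
f_1(d)=\frac d{1-d},\qquad f_2(d)=\frac{d^2}{1-d},\qquad f_3(d)=\frac{d^3}{1-d}+d(1-d).
$$

These functions are nonnegative and increasing on $[0,1)$; for the last one, note that $f_3'(d)\ge3d^2-2d+1>0$. Hence $\|f_j(D)\|\le f_j(\nu)$. Also $F\preceq\nu I\preceq\mu J_C$. With $\omega=\nu^2+(1-\nu)^2$, it follows that

$$
x^T(\overline W-H)x\le\mu\bigl[s^2+2\nu\gamma sq+(1+\gamma^2\omega)q^2\bigr].\tag{4.3}
$$

Consider the ratio of the bracket in (4.3) to the right-hand side of (4.2), for $(s,q)\in\mathbb R^2\setminus\{0\}$. Its maximum is attained with $s,q\ge0$ and is the larger root of

$$
(\lambda-1)\bigl((1-\gamma^2)\lambda-1-\gamma^2\omega\bigr)=\nu^2\gamma^2.
$$

This root is $\lambda_*$, so $\overline W-H\preceq\mu\lambda_*H$. Since $\overline W\succeq H$ by (2.5), we obtain (4.1). The error bound follows from (4.1) exactly as it did from (2.8).

For the last assertion, take $L_B=I_2$, $L_C=1$ and

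$$
B=\begin{bmatrix}1-\nu&0\\0&1\end{bmatrix},\qquad E=\begin{bmatrix}\gamma(1-\nu)\\0\end{bmatrix},\qquad C=1-\nu.
$$

All the hypotheses hold. If $y=(y_1,0)^T$, then $\xi$ and $g$ lie on the first coordinate axis, where $D$ acts as multiplication by $\nu$. Moreover, $\|g\|=\gamma q$ and $z^TFz=\mu q^2$. We can choose $z$ and then $y_1$ so that $q$ and $s$ take any prescribed nonnegative values and $\xi^Tg\le0$. Both (4.2) and (4.3) are then equalities, so $\sigma_*$ is attained. The eigenvalue $1$ is attained at $x=(0,1,0)^T$. $\square$

Applying (2.8) to this example shows that $\sigma_*\le\sigma(\nu,\gamma)$ whenever $\gamma<\Gamma(\nu)$.

## 5. Concluding remarks

The convergence theorem of Bai and Wang follows from the identities (2.5) and (2.6), which also explain its constants. The matrix $\overline W$ is at least $cI$, and it exceeds $H$ by at most $\eta I$. The condition $\gamma<\Gamma(\nu)$ means $\eta<c$, and $\sigma$ equals $c/(c-\eta)$.

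Theorem 4.1 covers the remaining values of $\gamma$. For example, when $\nu=\gamma=1/2$ we have $\Gamma(\nu)\approx0.307$, so Theorem 2.1(ii) does not apply, while $\sigma_*\approx2.63$. The optimality of $\sigma_*$ concerns the matrix inequality (4.1). We do not claim that the resulting conjugate gradient error bound is attained.
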